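# Nuclear Norm versus Total Variation in Tensor Completion: A Gap for Sparsely Sampled Images and How to Close It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare nuclear norm minimization with total variation (TV) minimization on order-$n$ tensors of side $d$ with entries in $[-1,1]$ and total variation at most $2nd^{n-1}$. Observations are exact, and both methods enforce the range $[-1,1]$. All rates are worst-case mean square errors up to powers of $\log d$, with entries observed independently at rate $p\in[1/d,1/2]$.

TV minimization has error at most $(pd)^{-1}$. For images ($n=2$), we prove that nuclear norm minimization has error of order $(pd)^{-2/3}$ when $p\le d^{-2/5}$, and that it reaches $(pd)^{-1}$ if and only if $1/p$ is polylogarithmic. The gap disappears if $n\ge3$ and the nuclear norm of one unfolding is minimized. It also disappears for every $n\ge 2$ if the Schatten exponent is raised from $1$ to $1+1/\log d$. This last result follows from a leave-one-out inequality valid for every deterministic sampling pattern.

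## I. Introduction

Missing entries of images and videos are usually filled in under one of two assumptions. The first is that neighboring entries are similar, which leads to TV minimization. The second is that the array is nearly of low rank, which leads to nuclear norm minimization (NNM).

Chao, Huang and Needell [1] used a weighted low-rank estimate to initialize TV minimization. In their experiments TV was usually more accurate than the low-rank competitor, and it reproduced the small singular values of an image better than NNM did. They left the relation between the two assumptions unexplained.

In this paper, we assume only bounded entries and bounded total variation, and ask how well a low-rank method can do. Such a method ignores the ordering of rows and columns, so one might expect it to lose to TV. On sparsely sampled images NNM does lose a polynomial factor, and we determine that factor up to logarithms for $p\le d^{-2/5}$. The extremal image consists of a thin diagonal line and a horizontal bar.

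Ignoring the ordering is not the cause of this loss. A Schatten norm that is within a constant factor of the nuclear norm attains the TV rate up to logarithms, with no assumption of low rank or incoherence. For tensors of order at least three, so does the nuclear norm of a single unfolding.

## II. Tensor Completion Problem

### A. Preliminaries and Notations

Fix $n\ge2$ and $d\ge3$, and put $N=d^{n-1}$ and $L=\log d$. Positive constants $c,C$ depend only on $n$ and may change between lines. Calligraphic letters denote tensors in $\mathbb R^{d\times\cdots\times d}$. The matching plain letter denotes the mode-1 unfolding, so $T=\mathcal T_{(1)}\in\mathbb R^{d\times N}$. We write $\boxdot$ for the entrywise product and $\mathcal W^{(1/2)}$ for the entrywise square root.

For a matrix $X$, the operator, nuclear and Schatten norms are $\|X\|$, $\|X\|_*$ and $\|X\|_{S_q}$. We put $|X|=(X^TX)^{1/2}$. For a set $S$ of rows, $X_S$ is the restriction of $X$ to those rows.

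**Definition 1 (Total variation).** Let $\nabla_k$ be the forward difference in mode $k$, taken to be zero at the last index. Set
$$\|\mathcal T\|_{TV}=\sum_{e\in[d]^n}\Big(\sum_{k=1}^n(\nabla_k\mathcal T)_e^2\Big)^{1/2},\qquad \tau=d^{n-1}+\|\mathcal T\|_{TV},$$
$$\mathbf B=\{\mathcal T:\ \|\mathcal T\|_\infty\le1,\ \|\mathcal T\|_{TV}\le 2nd^{n-1}\}.$$

The scale $d^{n-1}$ is that of a digitized piecewise smooth function.

**Definition 2 (Sampling).** We write $\Omega\sim\mathcal W$ if each entry $e$ belongs to $\Omega$ independently with probability $\mathcal W_e$. If all these probabilities equal $p$, we write $\Omega\sim p$.

### B. Problem Statement

Throughout, $\mathcal T$ is fixed and $\|\mathcal T\|_\infty\le1$. Call $\mathcal X$ *feasible* if $\mathcal X_\Omega=\mathcal T_\Omega$ and $\|\mathcal X\|_\infty\le1$. TV minimization minimizes $\|\mathcal X\|_{TV}$ over feasible tensors. We compare it with the convex program
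$$\min_{\mathcal X\text{ feasible}}\ \|\mathcal X_{(1)}\|_{S_q}.\tag{$P_q$}$$
For images, $(P_1)$ is NNM. For $\Omega\sim p$, define the worst-case error
$$\mathrm{Err}_q(d,p)=\sup_{\mathcal T\in\mathbf B}\ \mathbb E\max_{\mathcal X\text{ solves }(P_q)}d^{-n}\|\mathcal X-\mathcal T\|_F^2 .$$

**Question 1.** How large is $\mathrm{Err}_1(d,p)$ compared with the error of TV minimization?

**Question 2.** Can a penalty on singular values alone achieve an error controlled by the total variation, whatever the sampling pattern?

## III. Related Work

Exact recovery by NNM was proved under low rank and incoherence in [5]; see [6], [7] for recent optimal sampling rates. Nuclear norms of unfoldings were proposed for visual data in [4]. Weighted errors for deterministic patterns were studied in [3] for matrices and in [1], [2] for tensors. A penalty that fuses low rank with smoothness is analyzed in [13] under incoherence of the gradients.

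Images in $\mathbf B$ can have full rank, but their nuclear norm is $O(d\log d)$ by Lemma 1. The general theory of nuclear norm balls [8], [9], [10] therefore gives error $(pd)^{-1/2}$ up to logarithms. This is the best earlier guarantee we know for NNM on $\mathbf B$.

Foygel and Srebro [9] obtain a faster rate using the max-norm, provided the target has small max-norm. Failures of the nuclear norm under non-uniform sampling appear in [11], whereas our lower bound uses uniform sampling. For TV minimization, Cai, Choi and Wei [12] prove a bound that equals $(pd)^{-1/2}$ on $\mathbf B$, up to logarithms. Proposition 1(a) records an elementary stronger bound for exact data, which serves only as our benchmark.

Several of our tools are borrowed:

- The norm $\nu$ below is a rescaled local max norm [14].
- Lemma 3 is an Occam argument [15]. We combine it with perceptron-type covers [16] and random projections [17].
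- Deleting rows to gain independence is familiar in matrix completion [18].
- Bounding leave-one-out errors by dual variables comes from support vector machines [19].
- The exponent $1+1/\log d$ is standard in online learning [21], and diagonal entries control a related matrix curvature in [20].
- The matrix $K$ in Appendix D resembles constructions for the theta function of a random graph [25].

## IV. Spectral Minimization

Two deterministic facts underlie our results. Define
$$\nu(T)=\max_{\|w\|_2=1}\|\mathrm{diag}(w)T\|_*,\qquad R=N+\nu(T)^2+\nu(T^T)^2 .$$
In particular, $\|T_S\|_*\le\sqrt{|S|R}$ for every set $S$ of rows.

**Lemma 1.** $R\le C\tau L^2$.

*Proof.* Let $t_0,\dots,t_{d-1}$ be the rows of $T$, and let $\pi_h(i)=2^h\lfloor i/2^h\rfloor$. Then
$$t_i=t_0+\sum_{0\le h<\lceil\log_2d\rceil}\big(t_{\pi_h(i)}-t_{\pi_{h+1}(i)}\big).$$
The level-$h$ term equals $g_k=t_{2^hk}-t_{2^h(k-1)}$ on the interval $I_k=[2^hk,2^h(k+1))$ for odd $k$, and vanishes elsewhere. Moreover,
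$$\sum_k\|g_k\|_2^2\le2\sum_k\|g_k\|_1\le2\|\mathcal T\|_{TV}.$$
For a unit vector $w$, this level contributes at most $\sum_k\|w_{I_k}\|_2\|g_k\|_2\le(2\|\mathcal T\|_{TV})^{1/2}$ to $\|\mathrm{diag}(w)T\|_*$. The term $t_0$ contributes at most $\sqrt N$. This bounds $\nu(T)$.

If $n=2$, the same argument bounds $\nu(T^T)$. If $n\ge3$, the matrix $\mathrm{diag}(w)T^T$ has rank at most $d$ and Frobenius norm at most $\sqrt d$. Hence $\nu(T^T)^2\le d^2\le N$. ∎

**Lemma 2.** Let $1\le q\le1+1/L$ and let $X$ solve $(P_q)$. There is a subgradient $Z$ of $q^{-1}\|\cdot\|_{S_q}^q$ at $X$ such that
$$Z_e(X_e-x)\le0\quad\text{whenever the constraints allow the value $x$ at entry $e$.}\tag1$$
It satisfies $\|Z\|\le C$, and $\|Z\|\le1$ if $q=1$. For every vector $w\ge0$,
$$\sum_iw_i\,(|X^T|^q)_{ii}\le\|Z\|\,\|\mathrm{diag}(w)T\|_* .\tag2$$
Consequently $\sum_i(|X^T|^q)_{ii}^2\le\|Z\|^2\nu(T)^2$. The transposed statements also hold.

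*Proof.* The feasible set is a product of intervals, so the first-order optimality condition holds entry by entry. This is (1). For $q=1$ every subgradient is a contraction. For $q>1$ we have $\|Z\|=\|X\|^{q-1}\le d^{n(q-1)/2}\le C$.

In both cases $ZX^T=|X^T|^q$. By (1), $(ZX^T)_{ii}\le(ZT^T)_{ii}$, and trace duality gives (2). For the last inequality, take $w$ to be the diagonal of $|X^T|^q$. ∎

A *balanced factorization* is $X=UV^T$ with $UU^T=|X^T|$ and $VV^T=|X|$. The SVD supplies one with $d$ columns in each factor. We denote the rows of the factors by $u_i$ and $v_j$. Note that $\|U\|_F^2=\|V\|_F^2=\|X\|_*$.

## V. Main Results

We begin with two elementary benchmarks. Call an estimator *equivariant* if permuting the columns of the unfolded data and pattern permutes its output in the same way.

**Proposition 1.** Let $\Omega\sim p$.

(a) With probability at least $1-d^{-n}$, every TV minimizer satisfies $\|\mathcal X-\mathcal T\|_F^2\le C\tau L/p$.

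(b) If $1/d\le p\le1/2$, every equivariant estimator has expected mean square error at least $1/(32pd)$ on some $\mathcal T\in\mathbf B$. In particular, $\mathrm{Err}_q(d,p)\ge1/(32pd)$ for all $q\ge1$.

The next two theorems concern NNM on images.

**Theorem 1 (Upper bound for images).** Let $n=2$ and $\Omega\sim p$. With probability at least $1-d^{-2}$, every solution of $(P_1)$ satisfies
$$\frac{\|X-T\|_F^2}{d^2}\le CL^{10}\min\Big\{\Big(\frac{\tau}{pd^2}\Big)^{2/3},\ \frac{\tau}{p^2d^2}\Big\}.$$

**Theorem 2 (Lower bound for images).** There is an absolute constant $C_0$ with the following property. Let $n=2$ and $\Omega\sim p$, and suppose
$$\mu:=\min\{(pd)^{1/3},p^{-1/2}\}\ge C_0L^2 .$$
Then there is a binary image $T\in\mathbf B$, depending only on $d$ and $p$, such that with probability at least $1-C/d$ every solution of $(P_1)$ satisfies
$$\frac{\|X-T\|_F^2}{d^2}\ge\frac{c\,\mu}{pd\,L}.$$
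This remains true if the constraint $\|X\|_\infty\le1$ is dropped.

In higher order the loss does not occur, even under non-uniform sampling. We use the weighted metric of [1], with the sampling probabilities as the weight. The weight need not have rank one and need not be known.

**Theorem 3 (Order at least three).** Let $n\ge3$ and $\Omega\sim\mathcal W$, with $\mathcal W$ arbitrary. With probability at least $1-d^{-n}$, every solution of $(P_1)$ satisfies
$$\|\mathcal W^{(1/2)}\boxdot(\mathcal X-\mathcal T)\|_F^2\le C\tau L^5 .$$

For $q>1$, strict convexity makes the solution of $(P_q)$ unique. We denote it by $\mathcal X^\Omega$.

**Theorem 4 (Every pattern and every order).** Let $n\ge2$ and $1<q\le1+1/L$. For every deterministic $\Omega$,
$$\sum_{e\in\Omega}\big(\mathcal X^{\Omega\setminus\{e\}}_e-\mathcal T_e\big)^2\le\frac{CR}{(q-1)^2}\le\frac{C\tau L^2}{(q-1)^2}.$$
If $\Omega\sim\mathcal W$, the same bounds hold for $\mathbb E\|\mathcal W^{(1/2)}\boxdot(\mathcal X^\Omega-\mathcal T)\|_F^2$.

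**Corollary 1.** Let $1/d\le p\le1/2$.

(a) For $n=2$,
$$\frac{c}{L^2}\,\frac{\min\{(pd)^{1/3},p^{-1/2}\}}{pd}\le\mathrm{Err}_1(d,p)\le CL^{10}\,\frac{\min\{(pd)^{1/3},p^{-1}\}}{pd}.$$
For $p\le d^{-2/5}$, both sides equal $(pd)^{-2/3}$ up to powers of $L$.

(b) For $n\ge3$, we have $c/(pd)\le\mathrm{Err}_1(d,p)\le CL^5/(pd)$.

(c) For $n\ge2$ and $q=1+1/L$, we have $c/(pd)\le\mathrm{Err}_q(d,p)\le CL^4/(pd)$.

*Proof.* On $\mathbf B$ we have $\tau\le Cd^{n-1}$, and the mean square error never exceeds $4$. The upper bounds therefore follow from Theorems 1, 3 and 4. The lower bound in (a) follows from Theorem 2 when $\mu\ge C_0L^2$. All remaining lower bounds follow from Proposition 1(b). ∎

By (a), NNM on images is within logarithmic factors of $(pd)^{-1}$ exactly when $\min\{pd,1/p\}$ is polylogarithmic. The equivalence stated in the abstract thus excludes the degenerate range of polylogarithmic $pd$, where every feasible tensor meets this rate.

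## VI. Discussion

The proof of Theorem 2 shows how NNM fails. A thin line leaves many isolated observed ones. Completing these by any correlation matrix compatible with the observed zeros has the same nuclear norm cost. NNM uses this freedom to memorize the observed entries of a separate horizontal bar, which is cheaper than recovering the bar.

An exponent $q>1$ penalizes this freedom. For $n\ge3$ the freedom is described by a $d\times d$ matrix, which has too few parameters to affect the rate.

Two cases remain unresolved. For $d^{-2/5}<p\le d^{-\epsilon}$, Corollary 1(a) proves a polynomial gap but does not determine its exponent. For $n\ge3$, we treat one unfolding and not the sum over unfoldings used in [4].

Our separation is a worst-case statement about small sampling rates. At fixed $p$, as in the experiments of [1], Theorem 1 shows that NNM attains $1/d$ up to logarithms.

## Appendix A. Proof of Proposition 1

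(a) Let $\ell=\lceil(2nL/p)^{1/n}\rceil$. If $\ell>d$, the bound is trivial. Otherwise, partition the grid into boxes with sides between $\ell$ and $2\ell$. With probability at least $1-d^{-n}$, every box meets $\Omega$.

The error $\Delta=\mathcal X-\mathcal T$ then vanishes somewhere in each box. Its magnitude on a box is therefore at most the sum of its absolute differences along grid edges inside that box. Since $\|\Delta\|_{TV}\le2\|\mathcal T\|_{TV}$,
$$\|\Delta\|_F^2\le2\sum_e|\Delta_e|\le2(2\ell)^n\sqrt n\,\|\Delta\|_{TV}\le C\tau L/p .$$

(b) Let $\ell=\lfloor1/p\rfloor$ and $T=\mathbf 1_{[\ell]}x^T$, with $x$ uniform in $\{0,1\}^N$. The first $\ell$ entries of a given column are all unobserved with probability $(1-p)^\ell\ge1/4$. In that event each has conditional variance $1/4$. Thus every estimator has average mean square error at least $\ell/(16d)\ge1/(32pd)$.

For an equivariant estimator, sorting $x$ does not change the expected error. Put the ones first in lexicographic order. The resulting tensor has at most one jump on each axis-parallel line, so it belongs to $\mathbf B$. Finally, the solution of $(P_q)$ with least Frobenius norm is an equivariant estimator. ∎

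## Appendix B. Two Coding Lemmas

A *scale* is a number $t=2^{-k}$ with $0\le k\le\lceil n\log_2d\rceil$. A *decoder* maps binary strings to triples $(t,G,Y)$, consisting of a scale, a set of entries and a matrix. It may depend on $T$ but not on $\Omega$.

**Lemma 3.** Fix a decoder and $\delta\in(0,1)$, and let $\Omega\sim\mathcal W$. With probability at least $1-\delta$, the following holds for all feasible $X$, all $G$, and all $H\ge1+\log(1/\delta)$.

Suppose that for every scale $t$, some string of length at most $H/t^2$ decodes to $(t,G,Y)$ with $\max_{e\in G}|X_e-Y_e|\le3t$. Then
$$\sum_{e\in G}W_e(X_e-T_e)^2\le CHL .$$

*Proof.* A string $\omega$ determines the nonrandom set $A_\omega=\{e\in G:|Y_e-T_e|>3t\}$. This set avoids $\Omega$ with probability at most $\exp(-\sum_{e\in A_\omega}W_e)$. By a union bound, with probability at least $1-\delta$, every string with $A_\omega\cap\Omega=\emptyset$ satisfies
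$$\sum_{e\in A_\omega}W_e\le2\,\mathrm{length}(\omega)+\log(2/\delta).$$

For a string as in the hypothesis, $A_\omega$ avoids $\Omega$ and contains every $e\in G$ with $|X_e-T_e|>6t$. Hence the entries with $6t<|X_e-T_e|\le12t$ contribute at most $CH$. There are $O(L)$ scales, and entries below the last scale contribute at most $36$ in total. ∎

**Lemma 4.** Let $(x_i)$ and $(y_j)$ be finite families of vectors with $\|x_i\|^2\le a$, and let $t>0$. Start from $\tilde y_j=0$ for all $j$. After at most $at^{-2}\sum_j\|y_j\|^2$ updates of the form $\tilde y_j\leftarrow\tilde y_j\pm(t/a)x_i$, one can achieve
$$|\langle x_i,y_j-\tilde y_j\rangle|\le t\quad\text{for all }i,j.$$

*Proof.* If a pair $(i,j)$ violates the inequality, update using the sign of its inner product. This decreases $\sum_j\|y_j-\tilde y_j\|^2$ by at least $2t^2/a-t^2/a=t^2/a$. ∎

In our applications, recording an update takes $O(L)$ bits. All stored real numbers, and the number of terms in every sum, are bounded by a power of $d$. Rounding each stored number to $O(L)$ bits therefore changes each decoded entry by at most $t$.

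## Appendix C. Proof of Theorem 1

Let $X=P\Sigma Q^T$ be an SVD of a solution, and put $E=\|X-T\|_F^2$. Use the balanced factorization
$$U=P\Sigma^{1/2}Q^T,\qquad V=|X|^{1/2}.$$
Let $V^0=|T|^{1/2}$, with rows $v_j^0$. This matrix is nonrandom.

We need two known inequalities. For $A,B\succeq0$,
$$\|A^{1/2}-B^{1/2}\|_{S_4}^2\le\|A-B\|_F$$
by [22, Theorem X.1.3]. Also $\big\||X|-|T|\big\|_F\le\sqrt2\,\|X-T\|_F$ by [23]. Together with $\|X\|_*\le\|T\|_*\le\sqrt{dR}$, these give
$$\|V-V^0\|_{S_4}^2\le\sqrt{2E},\qquad\|V-V^0\|_F^2\le4\sqrt{dR}.\tag3$$

**Step 1: Grouping the entries.** Put
$$a_i=1+|X^T|_{ii}+|T^T|_{ii},\qquad b_j=1+|X|_{jj}+|T|_{jj}.$$
Lemma 2 applies to $X$. It also applies to $T$, which solves the fully observed problem. Hence $\sum_ia_i^2\le6R$ and $\sum_jb_j^2\le6R$.

For $a\in\{1,2,4,\dots\}$, let
$$S=\{i:a/2<a_i\le a\},\qquad J=\{j:b_j\le a\},\qquad s=|S|.$$
Then $sa^2\le24R$, and only $O(L)$ of the sets $S$ are nonempty. The rectangles $S\times J$ cover all entries with $b_j\le a_i$. The remaining entries are treated by transposing the argument.

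Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{u_i:i\in S\}$, and put $g_j=\Pi(v_j-v_j^0)$. On $S\times J$,
$$X_{ij}=\langle u_i,v_j^0\rangle+\langle u_i,g_j\rangle,\qquad\|g_j\|^2\le2a.\tag4$$
Since $\Pi$ has rank at most $s$, (3) and Cauchy–Schwarz on the singular values give
$$M:=\sum_j\|g_j\|^2\le\min\{\sqrt{2sE},\ 4\sqrt{dR}\}.\tag5$$

**Step 2: Encoding a rectangle.** Fix a scale $t$. For the first term in (4), apply Lemma 4 with $(v_j^0)_{j\in J}$ as the first family and $(u_i)_{i\in S}$ as the second. The decoder knows $V^0$, and at most $sa^2/t^2$ updates are needed.

For the second term, use the approximation zero if $a\|g_j\|^2\le t^2$, and set $k_j=0$. Otherwise put $k_j=\lceil Ca\|g_j\|^2L/t^2\rceil$ and use
$$\frac1{k_j}\sum_{r=1}^{k_j}\langle\gamma_r,u_i\rangle\langle\gamma_r,g_j\rangle,$$
where the $\gamma_r$ are independent standard Gaussian vectors.

Each summand has mean $\langle u_i,g_j\rangle$ and subexponential norm at most $C\sqrt a\,\|g_j\|$. By Bernstein's inequality and a union bound, some realization has error at most $t$ on all of $S\times J$, with all the projections bounded by a power of $d$.

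We store $\max_jk_j\le Ca^2L/t^2$ projections for each row and $k_j$ projections for column $j$. We also store $t,a,S,J$ and the $k_j$, using $O(dL)$ bits. The total length is at most $C(R+aM)L^2/t^2$, and the entrywise error is at most $3t$.

One decoder handles every rectangle and its transposed counterpart. By Lemma 3, with probability at least $1-d^{-2}$, all rectangles of all solutions satisfy
$$\sum_{(i,j)\in S\times J}(X_{ij}-T_{ij})^2\le\frac{CL^3}{p}(R+aM).\tag6$$

**Step 3: Summation.** The first bound in (5) gives $aM\le C\sqrt{RE}$. Summing (6) yields $pE\le CL^4(R+\sqrt{RE})$, and hence
$$E\le CL^8R/p^2 .$$

Alternatively, the left side of (6) is at most $4sd\le CRd/a^2$. Using the second bound in (5) and $\min\{x,y\}\le x^{1/3}y^{2/3}$, it is at most
$$\frac{CL^3R}{p}+C\min\Big\{\frac{Rd}{a^2},\ \frac{L^3a\sqrt{dR}}p\Big\}\le\frac{CL^3R}p+CL^2\Big(\frac{Rd}p\Big)^{2/3}.$$
With $\epsilon=R/(pd^2)$, summation gives $E/d^2\le CL^4(\epsilon+\epsilon^{2/3})$. Since also $E/d^2\le4$, we obtain $E/d^2\le CL^4\epsilon^{2/3}$. Lemma 1 completes the proof. ∎

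## Appendix D. Proof of Theorem 2

We use the following consequence of the matrix Bernstein inequality [24]. Consider a matrix with at most $d$ rows and columns and with independent centered entries bounded by $\beta$. Suppose the variances in each row and each column sum to at most $v$. Then, with probability at least $1-d^{-2}$, its norm is at most
$$C(\sqrt{vL}+\beta L).\tag7$$
The same holds for symmetric matrices with independent entries on and above the diagonal.

**Step 1: The image.** We will choose a small constant $c_0$, and then $C_0$ large in terms of $c_0$. Put
$$\ell=\lfloor1/p\rfloor,\qquad m=\ell\lfloor d/(2\ell)\rfloor,\qquad s=\lfloor c_0\mu/(pL)\rfloor .$$
For large $C_0$, the hypothesis ensures
$$p\le1/20,\qquad pd\ge L,\qquad s\le d/4\le m\le d/2,\qquad sp\ge\tfrac12c_0C_0L .$$

In the upper left $m\times m$ corner, place $m/\ell$ all-ones squares of side $\ell$ along the diagonal. Fill the rows $S=\{m+1,\dots,m+s\}$ with ones; these rows form the bar. All other entries are zero. Then
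$$\|T\|_{TV}\le4m+2d\le4d,\qquad\|T\|_*\le m+\sqrt{sd}\le d .$$

Call an observed entry of a square *isolated* if its row and its column contain no other observed entry of that square. The expected number of isolated entries is
$$m\ell p(1-p)^{2\ell-2}\ge m/8 .$$
Changing one sampling indicator changes this count by at most two, so the Efron–Stein inequality bounds its variance by $4m$. With probability at least $1-C/d$, there are at least $d/40$ isolated entries.

Condition on such an outcome of the sampling inside the squares. Write the isolated entries as $(i(j),j)$ for $j\in J$, and put $I=\{i(j):j\in J\}$.

**Step 2: A cheap way to memorize the bar.** Define
$$Y_{ij}=\frac{\mathbf 1_{(i,j)\in\Omega}-p}{1-p}\qquad(i\in S,\ j\in J).$$
Then $Y$ equals $1$ on observed entries, and $\|Y\|_\infty\le1$. Let $F=Y^TY$, and let $F^\circ$ be $F$ with its diagonal set to zero. By Chernoff's bound and (7), with probability at least $1-C/d$,
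$$\max_jF_{jj}\le Csp,\qquad\|F\|\le CpdL .$$
Since $F\succeq0$, it follows that
$$|F_{jk}|\le Csp,\qquad\sum_kF_{jk}^2\le\|F\|F_{jj}\le Cp^2sdL .$$

Put $\rho=2p-p^2$, and define a symmetric zero-one matrix $A$ on $J\times J$ with zero diagonal as follows. If $j,k$ belong to different squares, set $A_{jk}=1$ when $(i(j),k)$ or $(i(k),j)$ is observed. If $j\ne k$ belong to the same square, isolation implies that neither entry is observed. In that case choose $A_{jk}$ by an auxiliary coin of bias $\rho$.

The entries of $A$ above the diagonal are independent Bernoulli$(\rho)$ variables, and they are independent of $Y$. Let $D=(A-\rho\mathbf 1\mathbf 1^T)\boxdot F^\circ$. By (7), with probability at least $1-C/d$,
$$2\max_jF_{jj}+4\|D\|\le\Lambda:=CL\big(sp+p^{3/2}\sqrt{sd}\big).$$
Now define
$$K=\mathrm{Id}+\frac{(\mathbf 1\mathbf 1^T-A)\boxdot F^\circ}{(1-\rho)\Lambda}.$$
Then
$$K-\frac F\Lambda=\mathrm{Id}-\frac{F-F^\circ}\Lambda-\frac D{(1-\rho)\Lambda}\succeq\frac12\mathrm{Id}.$$
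Thus $K$ is positive definite with unit diagonal, so its entries lie in $[-1,1]$. Also $K_{jk}=0$ whenever $j\ne k$ and $(i(j),k)$ is observed.

Since $Y^TY\preceq\Lambda K$ and $Y$ has $s$ rows, $\|YK^{-1/2}\|_F^2\le s\Lambda$. The inequality $\|M_1M_2\|_*\le\frac12(\|M_1\|_F^2+\|M_2\|_F^2)$ now gives
$$\left\|\begin{pmatrix}K\\Y\end{pmatrix}\right\|_*=\left\|\begin{pmatrix}K^{1/2}\\YK^{-1/2}\end{pmatrix}K^{1/2}\right\|_*\le|J|+\frac{s\Lambda}2.\tag8$$

**Step 3: Comparison with a minimizer.** Let $X=UV^T$ be a balanced factorization of any solution. Let $X^{\rm rest}$ be its submatrix on $I^c\times J^c$.

Form a new matrix equal to $X^{\rm rest}$ on $I^c\times J^c$, to $K$ on $I\times J$, to $Y$ on $S\times J$, and to zero elsewhere. By isolation, every observed entry in the region set to zero is a zero of $T$. The new matrix is therefore feasible, and (8) gives
$$\|X\|_*\le\|X^{\rm rest}\|_*+|J|+s\Lambda/2 .$$

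On the other hand, $\langle u_{i(j)},v_j\rangle=1$ for $j\in J$. Hence
$$2\|X\|_*=\|U\|_F^2+\|V\|_F^2\ge2\|X^{\rm rest}\|_*+2|J|+\sum_{j\in J}\|u_{i(j)}-v_j\|^2 .$$
Let $\bar u$ and $\bar v$ be the averages of $u_{i(j)}$ and $v_j$ over $j\in J$. The last two displays and convexity imply
$$\|\bar u-\bar v\|^2\le40s\Lambda/d.\tag9$$

**Step 4: The bar is not recovered.** The number $\langle\bar u,\bar v\rangle$ is the average of $X$ on $I\times J$. Define a matrix $B$ on $I\times J$ by setting $B_e=1$ inside the squares and $B_e=1-\mathbf 1_{e\in\Omega}/p$ outside them. Since $X$ vanishes on the observed entries of $I\times J$ outside the squares,
$$\sum_{e\in I\times J}X_e=\sum_{e\in I\times J}B_eX_e\le\|B\|\,\|X\|_*\le d\|B\| .$$
By (7), with probability at least $1-d^{-2}$,
$$\|B\|\le\ell+C\sqrt{dL/p}+CL/p\le C\sqrt{dL/p}.$$
Thus $\langle\bar u,\bar v\rangle\le C\sqrt{L/(pd)}$. Combining this with (9),
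$$\|\bar v\|^2\le\|\bar u-\bar v\|^2+2\langle\bar u,\bar v\rangle\le\frac{40s\Lambda}d+C\sqrt{\frac L{pd}} .$$

Let $\bar w$ be the average of $u_i$ over $i\in S$. Inequality (2), applied to the indicator of $S$, gives
$$\|\bar w\|^2\le s^{-1}\|T_S\|_*=\sqrt{d/s}.$$
The average of $X$ on $S\times J$ is $\langle\bar w,\bar v\rangle$, and
$$\langle\bar w,\bar v\rangle^2\le CL\Big(\frac{s^{3/2}p}{\sqrt d}+sp^{3/2}\Big)+C\sqrt{\frac L{sp}}\le Cc_0+\frac C{\sqrt{c_0C_0}} .$$
The constants $C$ here do not depend on $c_0$ or $C_0$. Choose these two so that the right side is at most $1/4$. Since $T=1$ on $S\times J$,
$$\|X-T\|_F^2\ge s|J|/4\ge sd/160 .$$

All the probability events used are independent of the choice of solution. Lemma 2 and the comparison in Step 3 also hold without the range constraint, which proves the final assertion. ∎

## Appendix E. Proof of Theorem 3

For each $S\subseteq[d]$, delete the observations in the rows $S$. Choose a solution $X'$ of the resulting problem $(P_1)$, together with its matrix $Z'$ from Lemma 2. Make both choices as functions of the remaining observations only.

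Let $X=UV^T$ be a balanced factorization of a solution of the original problem, with $U\in\mathbb R^{d\times d}$. Replacing the rows $S$ of $X'$ by those of $T$ gives a feasible matrix for the original problem. Also, $X$ is feasible for the reduced problem, so (1) gives $\langle Z',X\rangle\ge\|X'\|_*$. Therefore
$$\|X\|_*\le\|X'\|_*+\|T_S\|_*\le\langle Z',X\rangle+\sqrt{|S|R}.$$

Put $\Gamma=V-Z'^TU$. Since $\|Z'\|\le1$, expanding the square gives
$$\|\Gamma\|_F^2\le2\|X\|_*-2\langle Z',X\rangle\le2\sqrt{|S|R}.$$
Moreover,
$$X_S=U_SU^TZ'+U_S\Gamma^T.\tag{10}$$

For each fixed $S$, condition on the sampling outside its rows. The matrix $Z'$ is then fixed, and a decoder may use it. Our decoder reads $t$, a dyadic number $a$, a rounded copy of $U$, and a list of updates from Lemma 4. It evaluates (10) with $\Gamma$ replaced by the result of those updates.

Apply Lemma 3 to the rows $S$ with $\delta=2^{-d}d^{-n}$. By a union bound, its conclusion holds for all $S$ simultaneously with probability at least $1-d^{-n}$. We may thus choose $S$ after seeing $X$.

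For dyadic $a\ge1$, take
$$S=\{i:a/2<1+\|u_i\|^2\le a\}.$$
By Lemma 2, $|S|a^2\le8R$, and only $O(L)$ such sets are nonempty. Apply Lemma 4 to $(u_i)_{i\in S}$ and the rows of $\Gamma$. It needs at most
$$a\|\Gamma\|_F^2/t^2\le CR/t^2$$
updates. Storing $U$ takes $O(d^2L)$ bits. Hence Lemma 3 applies with $H=C(R+d^2)L$.

Summing over the sets $S$ gives
$$\sum_eW_e(X_e-T_e)^2\le C(R+d^2)L^3 .$$
For $n\ge3$ we have $d^2\le N\le R$, and Lemma 1 finishes the proof. ∎

## Appendix F. Proof of Theorem 4

Put $\theta=1/(q-1)$ and $g(x)=\mathrm{sign}(x)|x|^{q-1}$. Fix $e=(i,j)\in\Omega$. Let $X=X^\Omega$ and $X'=X^{\Omega\setminus\{e\}}$, with gradients $Z,Z'$ as in Lemma 2. Put $\varepsilon_e=|X'_e-T_e|$.

**Step 1: Monotonicity.** Consider the symmetric dilations
$$A=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad B=\begin{pmatrix}0&X'\\X'^T&0\end{pmatrix}.$$
Then $g(A)$ and $g(B)$ are the dilations of $Z$ and $Z'$. The matrix $X$ is feasible for the problem defining $X'$, and $X'$ satisfies every constraint defining $X$ except possibly the one at $e$. By (1),
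$$0\le\eta:=\theta\,\mathrm{tr}\big[(A-B)(g(A)-g(B))\big]=2\theta\langle X-X',Z-Z'\rangle\le2\theta|Z_e|\varepsilon_e.\tag{11}$$

**Step 2: An entrywise curvature inequality.** For every 1-Lipschitz function $h$ and all indices $x,y$, we claim that
$$\big(h(A)-h(B)\big)_{xy}^2\le\eta\,\big(1+|A|_{xx}+|B|_{yy}\big).\tag{12}$$

Since $1<q<2$, on the interval between two real numbers $\lambda$ and $\lambda'$ we have $g'\ge(q-1)\max\{|\lambda|,|\lambda'|\}^{q-2}$ almost everywhere. Hence
$$(\lambda-\lambda')^2\le\theta(1+|\lambda|+|\lambda'|)(\lambda-\lambda')(g(\lambda)-g(\lambda')).\tag{13}$$

Let $(\lambda_k,\alpha_k)$ and $(\lambda'_l,\beta_l)$ be orthonormal eigenpairs of $A$ and $B$. Then
$$\big(h(A)-h(B)\big)_{xy}=\sum_{k,l}\big(h(\lambda_k)-h(\lambda'_l)\big)\langle\alpha_k,\beta_l\rangle\,\alpha_k(x)\beta_l(y).$$
By Cauchy–Schwarz, its square is at most
$$\Big(\sum_{k,l}\frac{(\lambda_k-\lambda_l')^2\langle\alpha_k,\beta_l\rangle^2}{1+|\lambda_k|+|\lambda'_l|}\Big)\Big(\sum_{k,l}(1+|\lambda_k|+|\lambda'_l|)\,\alpha_k(x)^2\beta_l(y)^2\Big).$$
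The first factor is at most $\eta$ by (13). The second equals $1+|A|_{xx}+|B|_{yy}$. This proves (12).

**Step 3: One deleted entry.** Put $a_i=|X^T|_{ii}$, $b_j=|X|_{jj}$ and $b'_j=|X'|_{jj}$. Apply (12) with $h(x)=x$ at the position of $e$. Then apply it with $h(x)=|x|$ at the diagonal position of column $j$. This gives
$$\varepsilon_e^2\le\eta(1+a_i+b_j'),\qquad(b'_j-b_j)^2\le\eta(1+b_j+b_j').$$
The second inequality implies
$$b'_j-b_j\le\eta+\sqrt{\eta(1+2b_j)}\le\tfrac32\eta+\tfrac12+b_j .$$
Substituting into the first gives
$$\varepsilon_e^2\le2\eta(1+a_i+b_j)+\tfrac32\eta^2 .$$

If $\theta|Z_e|\le1/4$, then (11) gives $\eta\le\varepsilon_e/2$. The last term can then be absorbed into the left side, and we apply (11) to the remaining term. If $\theta|Z_e|>1/4$, we use $\varepsilon_e\le2$. In both cases,
$$\varepsilon_e\le8\theta|Z_e|(1+a_i+b_j).$$

**Step 4: Summation.** The quantities $Z,a_i,b_j$ come from the single solution $X^\Omega$. Every row and column of $Z$ has Euclidean norm at most $\|Z\|\le C$. Therefore
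$$\sum_{e\in\Omega}\varepsilon_e^2\le C\theta^2\Big(d+\sum_ia_i^2+\sum_jb_j^2\Big).$$
We have $a_i\le1+(|X^T|^q)_{ii}$ and $b_j\le1+(|X|^q)_{jj}$. By Lemma 2, the right side is at most $C\theta^2R$. Together with Lemma 1, this proves the deterministic assertion.

Finally, let $\Omega\sim\mathcal W$, and define $\varepsilon_e$ for every entry using the pattern $\Omega\setminus\{e\}$. It is independent of whether $e$ is observed. The absolute error of $X^\Omega$ at $e$ is zero if $e$ is observed, and is $\varepsilon_e$ otherwise. Hence
$$\mathbb E\|\mathcal W^{(1/2)}\boxdot(\mathcal X^\Omega-\mathcal T)\|_F^2=\sum_eW_e(1-W_e)\,\mathbb E\varepsilon_e^2\le\mathbb E\sum_{e\in\Omega}\varepsilon_e^2 .\qquad∎$$
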